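# Partial MAP with Few Intermediate Variables: Nearly Tight Treewidth Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a most probable explanation in a Bayesian network is fixed-parameter tractable for treewidth, provided that every variable is either observed or explained. In this paper we determine what happens when $l$ variables are neither. For networks with binary variables and treewidth at most $w$, we solve the resulting PARTIAL MAP problem exactly in time $f(w,l)\cdot|x|^{(2^l-1)(w+4)+O(1)}$, where $|x|$ is the input size. Assuming the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $O(|x|^{(2^l-1)(w-l-3)-\epsilon})$ for any fixed $l\ge1$, $w\ge l+5$ and $\epsilon>0$. A single binary intermediate variable already makes the problem W[1]-hard for treewidth.

The proofs also give an unconditional result on parametric optimization. For fixed $r\ge1$ and $w\ge3$, consider additive objectives of treewidth at most $w$ on $n$ binary variables, depending linearly on $r$ parameters. The worst-case number of assignments that are uniquely optimal for some parameter value lies between $\Omega(n^{r(w-2)})$ and $(2n)^{r(w+4)}$.

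## 1 Introduction

Probabilistic models often contain a few variables that influence much of the model, although they are not observed and need no explanation. A diagnosis may depend on an unknown patient type, and the interpretation of an image on unknown lighting. Such *intermediate* variables must be summed out before explanations are compared, which turns the MPE problem into PARTIAL MAP. One might expect a single intermediate bit to double the running time. However, it does not help to solve the problem separately for both values of the bit, since the best explanation on average need not be best for either.

In his overview of explanation problems, Kwisthout [1] considers three parameters for PARTIAL MAP: the treewidth tw, the probability $q$ of the best explanation, and the number $l$ of intermediate variables. For $l=0$ the problem is fixed-parameter tractable for $\{\mathrm{tw}\}$ [1, Result 24]. In general it is fixed-parameter tractable for $\{q,\mathrm{tw}\}$ and for $\{q,l\}$ [1, Results 30 and 31]. The third pair, $\{\mathrm{tw},l\}$, is not treated there. It is the only pair that can be determined from the structure of the network alone.

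The known results on PARTIAL MAP do not settle this case. The NP-hardness proofs for binary networks of bounded treewidth [3], which strengthen those of Park and Darwiche [2], need an unbounded number of intermediate variables. On the other hand, eliminating the intermediate variables first can produce a table over all explanation variables even when $l=1$.

We show that the problem is polynomial for every fixed tw and $l$, and that the degree of the polynomial must grow unless $\mathsf{FPT}=\mathsf{W}[1]$. For binary variables and fixed $l$, the optimal degree under SETH is
$$(2^l-1)\cdot\mathrm{tw}$$
up to an additive term that depends only on $l$. In particular, Result 24 of [1] does not extend to even one intermediate variable, unless $\mathsf{FPT}=\mathsf{W}[1]$.

Our algorithm follows the established approach of maximizing a convex function by listing the optima of a parametric linear problem [4,5]. Here that problem has $2^l-1$ parameters. For one parameter, Gusfield's halving argument [6] bounds the number of optima, and Fernández-Baca and Slutzki [7] obtained polynomial bounds for problems on graphs of bounded treewidth. For several parameters, halving has led to quasi-polynomial bounds for shortest paths [8,9]. We know of no earlier polynomial bound for bounded treewidth with two or more parameters and arbitrary weights.

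Section 2 contains the preliminaries. Section 3 proves the parametric upper bound, and Section 4 applies it to PARTIAL MAP. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Bayesian Networks and Treewidth

A Bayesian network defines a joint distribution as a product of conditional probability tables, one for each variable. The tables are given explicitly, with rational entries written in binary. The treewidth of the network is that of its moralized graph, in which every variable forms a clique with its parents. We study the following problem.

PARTIAL MAP
**Instance:** A Bayesian network whose variables are divided into an explanation set $\mathbf M$, intermediate variables $\mathbf I$, and evidence variables $\mathbf E$ with observed values $\mathbf e$.
**Output:** An assignment $\mathbf m$ to $\mathbf M$ that maximizes $\Pr(\mathbf m,\mathbf e)=\sum_{\mathbf i}\Pr(\mathbf m,\mathbf i,\mathbf e)$, or $\perp$ if the maximum is zero.

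The decision variant PARTIAL MAP-D asks whether the maximum exceeds a given rational $q$. Logarithms are to base 2 unless written $\ln$.

A tree-decomposition of width $w$, if one exists, can be found in linear time for fixed $w$ [10]. Given such a decomposition, we can partition any vertex set $U$ in polynomial time into $S,U_1,U_2,U_3$ such that
$$|S|\le w+1,\qquad |U_j|\le |U|/2,\qquad\text{no edge joins two different sets }U_j. \tag{1}$$
Indeed, removing a suitable bag from $U$ leaves components of size at most $|U|/2$ [11]. We then merge the two smallest groups of components for as long as there are at least four groups.

### 2.2 Computational Complexity Theory

CLIQUE, parameterized by the clique size $\kappa$, is W[1]-hard [11]. The Exponential Time Hypothesis (ETH) states that 3SAT on $\nu$ variables requires time $2^{\Omega(\nu)}$. SETH states that there is no $\epsilon>0$ such that satisfiability can be decided in time $O(2^{(1-\epsilon)\nu})$ for every fixed clause width [12]. Under ETH, CLIQUE has no algorithm with running time $f(\kappa)\cdot|x|^{o(\kappa)}$ [13].

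We also use the equivalence of separation and optimization [14]. Let a polytope be defined by rational inequalities with a known bound on their encoding length, and suppose that an oracle finds a violated inequality for any rational point outside it. Then we can find its lexicographically least point, or establish that it is empty, in oracle-polynomial time.

## 3 Exposed Assignments

An *additive model with $r\ge1$ parameters* has $n$ variables, each with at most $c\ge 2$ values, and a list of *terms*. A term is a table that maps assignments to a set of variables, its *scope*, to vectors in $\mathbb Z^{r+1}$. For an assignment $a$ to all variables, $v(a)$ denotes the sum of the terms. The graph of the model joins variables that share a scope, and the treewidth of the model is that of this graph.

The parameter space is the $r$-dimensional simplex
$$\Delta=\Big\{\lambda\in\mathbb R^{r+1}:\lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
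An assignment $a$ is *exposed* if there is a $\lambda\in\Delta$ such that $\langle\lambda,v(a)\rangle>\langle\lambda,v(a')\rangle$ for all $a'\ne a$.

Suppose that a model splits into independent parts. With one parameter, the numbers of exposed assignments of the parts at most add up. With more parameters they may multiply. We control this growth by following exactly $r$ parts at a time. The tool is the next lemma, which plays the role of Weibel's theorem [15] that the number of vertices of a generic Minkowski sum in $\mathbb R^{r+1}$ is bounded in terms of its partial sums of $r$ summands. We abbreviate "lexicographically least point" to *least point*.

**Lemma 1** *Given finitely many, and at least $r$, compact convex subsets of $\Delta$ with a common point, there are $r$ of them whose intersection has the same least point as the intersection of all.*

**Proof.** Let $\lambda^*$ be the least point of the full intersection. Add to the family the convex set $D$ of points of $\Delta$ that lexicographically precede $\lambda^*$. The enlarged family has no common point. By Helly's theorem in dimension $r$, some $r+1$ of its members have no common point. One of these is $D$, since all the others contain $\lambda^*$. The remaining $r$ members contain $\lambda^*$ and share no earlier point. $\square$

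**Pieces and regions.** Let $A\ge1$ be an integer that bounds the absolute values of the coordinates of all differences $v(a)-v(a')$. Put $\rho=1/((r+2)!\,A^{r+2})$.

A *piece* $P$ consists of a set $U$ of free variables, together with fixed values for all neighbors of $U$ outside $U$. For an assignment $a$ to $U$, let $v_P(a)$ be the sum of the terms whose scopes meet $U$. The *region* of $a$ is the polytope
$$R_P(a)=\{\lambda\in\Delta:\langle\lambda,v_P(a)-v_P(a')\rangle\ge\rho\text{ for all assignments }a'\ne a\text{ to }U\}.$$
An empty piece, with $U=\emptyset$, has one assignment, whose region is $\Delta$. Assignments to several pieces are *compatible* if their regions have a common point.

Partition $U$ as in (1). Fixing an assignment $\sigma$ to the separator $S$ gives three *children* of $P$, with free sets $U_1,U_2,U_3$, which may be empty. If $a$ extends $\sigma$ and $P'$ is the child on $U_j$, then
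$$R_P(a)\subseteq R_{P'}(a|_{U_j}). \tag{2}$$
This holds because a change confined to $U_j$ alters $v_P$ and $v_{P'}$ by the same vector.

**The procedure LIST$(P_1,\dots,P_r)$.** If all $r$ pieces are empty, output the tuple of empty assignments. Otherwise, consider every choice $\sigma_1,\dots,\sigma_r$ of assignments to the $r$ separators. For each choice, consider every selection of $r$ of the resulting $3r$ children, and call LIST on that selection. For each tuple that the call returns:

1. Compute the least common point $\lambda$ of its $r$ regions. Discard the tuple if there is none.
2. For each of the $3r$ children $P'$, compute an assignment that maximizes $\langle\lambda,v_{P'}\rangle$.
3. Combine these assignments with $\sigma_1,\dots,\sigma_r$, and output the resulting assignments to $P_1,\dots,P_r$.

**Theorem 2** *An additive model with $r$ parameters, $n$ variables of at most $c$ values, and treewidth at most $w$ has at most*
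$$Z=(2n)^{r((w+1)\log c+3)}$$
*exposed assignments. Given a tree-decomposition of width $w$, a list of at most $Z$ assignments that contains them all can be computed in time $Z\cdot c^{O(w)}$ times a fixed polynomial in the size of the model.*

**Proof.** We first show, by induction on the recursion, that LIST outputs every compatible tuple $(a_1,\dots,a_r)$. This is clear when all pieces are empty. Otherwise, consider the separator assignments that agree with the $a_i$. By (2), the restrictions of the $a_i$ to the $3r$ children are compatible. Let $\lambda^*$ be the least common point of their regions.

By Lemma 1, some $r$ of these restrictions already have $\lambda^*$ as their least common point. By induction, the corresponding call returns them, so Step 1 computes $\lambda^*$. At $\lambda^*$, each of the $3r$ restrictions beats all its competitors by at least $\rho$. Step 2 therefore recovers all of them, and Step 3 outputs $(a_1,\dots,a_r)$.

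Next we show that an exposed assignment $a$ has a nonempty region in the piece formed by the whole model. We may assume that $a$ has a competitor. Consider the linear program that maximizes $y$ subject to $\lambda\in\Delta$ and $\langle\lambda,v(a)-v(a')\rangle\ge y$ for all $a'\ne a$. Its optimum is positive and is attained at a vertex. It has $r+2$ unknowns and integer coefficients bounded by $A$, so Cramer's rule shows that the optimum is at least $\rho$. Hence LIST, applied to the whole model and $r-1$ empty pieces, finds every exposed assignment.

The recursion has depth at most $h=\lfloor\log n\rfloor+1$. Each call makes at most
$$c^{(w+1)r}\binom{3r}{r}\le B:=(8c^{w+1})^r$$
recursive calls. A leaf outputs one tuple, and a returned tuple gives rise to at most one output at the next level. Thus there are at most $B^h\le(2n)^{\log B}=Z$ final outputs, and Steps 1–3 are executed at most $hZ$ times.

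Step 2 is dynamic programming on the tree-decomposition. For Step 1 we need a separation oracle for $R_P(a)$, that is, a best assignment other than $a$ at a given $\lambda$. We obtain it by running the dynamic program once for each free variable, forbidding the value that $a$ gives to that variable. All defining inequalities have polynomial length, and hence so do the least points. By the result quoted in Section 2.2, each execution takes $c^{O(w)}$ times polynomial time. $\square$

Intuitively, $r$ of the children suffice to locate a point of the parameter space, and that point dictates the assignments to all the others.

## 4 Tractability Results

We now turn a PARTIAL MAP instance into an additive model. Let the network have $n$ variables $V_0,\dots,V_{n-1}$, with values in $\{0,\dots,c-1\}$. Let $K\ge2$ be the number of joint value assignments to $\mathbf I$. We would like to use the $K$ numbers $\ln\Pr(\mathbf m,\mathbf i,\mathbf e)$ as coordinates. The following rounding deals with irrational logarithms, zero probabilities and ties.

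Let $Q$ be the product of the denominators of all table entries, so that every $\Pr(\mathbf m,\mathbf e)$ is a multiple of $1/Q$. Put $\delta=1/(4KnQ)$ and $T=4c^n/\delta$. For each entry $\theta=\Pr(V_j=y\mid\cdots)$, let $\theta'=\max(\theta,\delta/2)$, and choose an integer $g$ with
$$T\ln\theta'-2c^n\le g\le T\ln\theta',\qquad g\equiv y\,c^j\pmod{c^n}.$$
This requires only polynomially many digits of the logarithm. We have $g\le0$ and $|\theta-\exp(g/T)|\le\delta$.

Let $v_{\mathbf i}(\mathbf m)$ be the sum of the integers $g$ over the $n$ entries selected by $(\mathbf m,\mathbf i,\mathbf e)$. This defines an additive model on $\mathbf M$ with $r=K-1$ parameters and one term for each table. Its graph is a subgraph of the moralized graph.

**Theorem 3** *Given a tree-decomposition of width $w$, PARTIAL MAP can be solved exactly in time*
$$(2n)^{(K-1)((w+1)\log c+3)}\cdot c^{O(w)}\cdot(K|x|)^{O(1)}.$$

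**Proof.** Let $\Phi(v)=\sum_{\mathbf i}\exp(v_{\mathbf i}/T)$. All original and rounded factors lie in $[0,1]$, so
$$|\Phi(v(\mathbf m))-\Pr(\mathbf m,\mathbf e)|\le Kn\delta=\frac1{4Q}.$$
Let $\mathbf m^*$ maximize $\Phi(v(\mathbf m))$. Its probability is within $1/(2Q)$ of the optimum, and therefore equals the optimum.

The residue of $v_{\mathbf i}(\mathbf m)$ modulo $c^n$ spells out $(\mathbf m,\mathbf i,\mathbf e)$ in base $c$. Different explanations thus have different vectors. Write $v^*=v(\mathbf m^*)$. Since $\Phi$ is strictly convex, every $\mathbf m\neq\mathbf m^*$ satisfies
$$\langle\nabla\Phi(v^*),\,v(\mathbf m)-v^*\rangle<\Phi(v(\mathbf m))-\Phi(v^*)\le0.$$
The gradient has positive coordinates and can be scaled to lie in $\Delta$. Hence $\mathbf m^*$ is exposed.

We compute the list of Theorem 2, evaluate $\Pr(\mathbf m,\mathbf e)$ exactly for each member, and return a best one, or $\perp$ if its probability is zero. $\square$

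Taking $c=2$ and $K=2^l$ gives the following.

**Result 4** *For binary networks with treewidth at most $w$ and $l\ge1$ intermediate variables, PARTIAL MAP can be solved in time $f(w,l)\cdot|x|^{(2^l-1)(w+4)+O(1)}$. Here $f$ is computable and the constant in $O(1)$ is absolute.*

## 5 Intractability Results

To encode a formula in a network of small treewidth, we give each clause its own copy of the truth assignment. The difficulty is to make the copies agree, because only a few bits can pass through any separator. We enforce agreement numerically, using the squares of $r$ sums. Summing out the intermediate variables will supply these squares.

Recursive constructions with digits on widely separated scales go back to the parametric shortest path examples of Carstensen [16] and of Mulmuley and Shah [17]; see also [8]. Enforcing many conditions through one square is the idea behind the hardness of quadratic programming with one negative eigenvalue, due to Pardalos and Vavasis [18]. Our task is to do this at a treewidth that does not depend on the number of digits, and that exceeds the length of one digit only by a constant. We use binomial trees, which also occur, for a different purpose, in the hardness proof of Belmonte et al. [19].

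### 5.1 Forcing Agreement

Fix positive integers $r,b,t,C$, and let $N=2^b$. The *binomial tree* $B_j$ has a root of *level* $j$, whose subtrees are copies of $B_1,\dots,B_{j-1}$. It has $2^{j-1}$ nodes. A node $u$ of level $j$ has exactly one child $u[i]$ of each level $i<j$.

For each $k\in\{1,\dots,r\}$ take $C$ copies of $B_t$, and let $V_{kj}$ be the set of their nodes of level $j$. Each node $u$ carries a *digit* $d_u\in\{0,\dots,N-1\}$. The digits are *unanimous* if they are constant on every $V_{kj}$. Put
$$s=C2^t,\qquad\gamma=\frac1{4s},\qquad\Gamma=4st^2N^2,\qquad\eta_j=\Gamma^{t-j}.$$
Writing $\operatorname{avg}_{kj}$ for the average over $u\in V_{kj}$, define
$$X_k=\sum_j\eta_j\operatorname{avg}_{kj}(d_u),\qquad
Y_k=\sum_j\eta_j^2\operatorname{avg}_{kj}(d_u^2)+2\sum_{i<j}\eta_i\eta_j\operatorname{avg}_{kj}(d_u\,d_{u[i]}).$$
Let $X=(X_1,\dots,X_r)$ and $Y=\sum_kY_k$. Each $X_k$, and also $Y$, is a sum of rational terms that depend on one node or on two adjacent nodes.

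For example, take $r=C=1$ and $t=3$. Let the root have digit $d_3$, its children digits $d_2$ and $d_1$, and its grandchild digit $d_1'$. Then
$$Y-X_1^2=\tfrac14\eta_1^2(d_1-d_1')^2+\eta_1(\eta_3d_3-\eta_2d_2)(d_1-d_1').$$
This is zero if $d_1=d_1'$. Otherwise the first summand dominates.

**Lemma 5** *If the digits are unanimous, then $Y-\|X\|^2=0$. Otherwise $Y-\|X\|^2\ge\gamma$.*

**Proof.** Fix $k$, and let $\mu_j$ and $\operatorname{Var}_j$ be the mean and the variance of the digits on $V_{kj}$. Then
$$Y_k-X_k^2=\sum_j\eta_j^2\operatorname{Var}_j+2\sum_{i<j}\eta_i\eta_j\big[\operatorname{avg}_{kj}(d_u\,d_{u[i]})-\mu_i\mu_j\big].$$
If the digits are constant on $V_{ki}$, then $\operatorname{Var}_i$ and all brackets with first index $i$ vanish. So the expression is zero if the digits are constant on every level.

Otherwise let $i_0$ be the least level on which they are not constant. The variance of $z\ge2$ integers that are not all equal is at least $(z-1)/z^2\ge1/(2z)$. Hence $\operatorname{Var}_{i_0}\ge1/(2s)$. Every nonzero bracket has $i_0\le i<j$, and thus $\eta_i\eta_j\le\eta_{i_0}^2/\Gamma$. There are at most $t^2/2$ brackets, each of absolute value at most $N^2$. Therefore
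$$Y_k-X_k^2\ge\eta_{i_0}^2\Big(\frac1{2s}-\frac{t^2N^2}{\Gamma}\Big)=\frac{\eta_{i_0}^2}{4s}\ge\gamma.$$
Summing over $k$ proves the lemma. $\square$

### 5.2 Binary Variables

Consider a forest whose nodes have states of $p$ bits. Suppose that it carries terms and constraints, each depending on one node or on two adjacent nodes. An assignment is *legal* if it meets all constraints. Placing two adjacent states in one bag would give width $2p-1$ and lose half of the exponent. The following construction avoids this loss.

Represent each state by a *word* of $p$ binary variables. For an edge $uu'$, introduce words $W_0,\dots,W_{2^p}$, where $W_0$ is the word of $u$ and $W_{2^p}$ is the word of $u'$. Also introduce binary variables $F_0,\dots,F_{2^p}$, with the constraints $F_0=0$, $F_{2^p}=1$ and $F_i\le F_{i+1}$.

Call step $i\in\{0,\dots,2^p-1\}$ *active* if $F_i<F_{i+1}$. For each step $i$ and bit position $j$, add a constraint that $W_{i+1}[j]$ equals bit $j$ of the number $i$ if the step is active, and equals $W_i[j]$ otherwise.

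Replace each term $g(y,y')$ on the edge by the $2^p$ terms $(F_{i+1}-F_i)\,g(W_i,i)$. Replace each constraint on the edge by the $2^p$ constraints "if step $i$ is active, then the pair $(W_i,i)$ is allowed".

**Lemma 6** *The legal assignments of the new system correspond one-to-one to those of the forest. Under this correspondence, each old term equals the sum of its replacements. Every new term or constraint involves at most $\max(p+2,4)$ variables, and their scopes define a graph of treewidth at most $p+2$.*

**Proof.** Let $u$ and $u'$ have states $y$ and $y'$. Exactly one step is active. It overwrites the word with its own index, so it must be step $y'$. This forces $W_i=y$ for $i\le y'$ and $W_i=y'$ for $i>y'$. The active step thus evaluates the old terms and constraints at $(y,y')$, and the other steps contribute nothing. The bound on the scopes is immediate.

For the tree-decomposition, give each node a bag containing its word. Subdivide each edge by the bags
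$$\{F_i,F_{i+1}\}\cup W_{i+1}[1..j]\cup W_i[j..p],\qquad 0\le i<2^p,\quad1\le j\le p,$$
in lexicographic order of $(i,j)$. Each of these has $p+3$ members. Every scope lies in a bag, and the bags containing any given variable are connected. Different components can be joined arbitrarily. $\square$

This already shows that Theorem 2 is nearly tight.

**Result 7** *Fix $r\ge1$ and $w\ge3$. The maximum number of exposed assignments in an additive model with $r$ parameters, at most $n$ binary variables and treewidth at most $w$ is $\Omega(n^{r(w-2)})$ and at most $(2n)^{r(w+4)}$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, apply Lemma 6 to the forest of Section 5.1 with $C=1$ and $p=b=w-2$. This uses $O(2^t)$ variables, so we can take $2^t=\Omega(n)$.

Let $\Lambda>0$ be an integer that bounds $\sum_kX_k$ on legal assignments. Use the coordinates $v_0=-Y$ and $v_k=2\Lambda X_k-Y$. For each violated constraint, subtract from every coordinate a penalty so large that illegal assignments are never optimal. Clearing denominators then gives an additive model.

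Take a legal unanimous assignment, and let $z$ be its value of $X$. Choose $\lambda\in\Delta$ with $\lambda_k=z_k/\Lambda$ for $k\ge1$. On legal assignments, $\langle\lambda,v\rangle$ is a positive multiple of
$$2\langle z,X\rangle-Y=\|z\|^2-\|X-z\|^2-(Y-\|X\|^2).$$
By Lemma 5, this is maximized exactly when the digits are unanimous and $X=z$. Since $\Gamma\ge N$, these conditions determine the digits. All $2^{rbt}=\Omega(n^{r(w-2)})$ legal unanimous assignments are therefore exposed. $\square$

### 5.3 The Network

Let $l\ge1$ and $r=2^l-1$. Let $\phi$ be a CNF formula with $C\ge 1$ clauses and $rbt$ variables. Divide the variables into blocks of $b$, indexed by the pairs $(k,j)$. We read a digit on $V_{kj}$ as a truth assignment to block $(k,j)$.

**Checking the clauses.** Each clause receives one copy of $B_t$ for every $k$. In each copy, the path from the root through the levels $t,t-1,\dots,1$ visits every level once. Join the $r$ such paths of a clause end to end. The graph remains a forest.

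Give every node one additional bit. On the joined path of a clause, constrain this bit to be 1 precisely if the digit of the node satisfies the clause, or the node has a predecessor whose bit is 1. Require the last bit on the path to be 1, and all bits off these paths to be 0. A legal unanimous assignment now exists if and only if $\phi$ is satisfiable.

Apply Lemma 6 with $p=b+1$. The resulting binary variables form the explanation set $\mathbf M$. Add $l$ binary intermediate variables. All these variables have no parents and are uniformly distributed. For each constraint, add an evidence variable whose parents are its scope, and which is TRUE exactly when the constraint holds.

**Producing the squares.** Identify $k\in\{1,\dots,r\}$ with its binary expansion, and put $\chi_k(\mathbf i)=(-1)^{k\cdot\mathbf i}$ for $\mathbf i\in\{0,1\}^l$. For uniform $\mathbf i$, these $r$ functions have mean zero and are orthonormal.

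Let $L$ be the total number of terms in $X_1,\dots,X_r$ and $Y$ after applying Lemma 6. Let $G\ge1$ be the least integer that bounds the absolute values of their table entries. Define two quantities for each term $\tau$:

- If $\tau$ belongs to $X_k$, let $\alpha_\tau=\chi_k(\mathbf i)\,\tau(\mathbf m)$ and $\beta_\tau=0$.
- If $\tau$ belongs to $Y$, let $\alpha_\tau=0$ and $\beta_\tau=\tau(\mathbf m)$.

Put $\xi=\gamma/(16G^3L^3)$. For each $\tau$ add a binary evidence variable, whose parents are $\mathbf I$ and the scope of $\tau$. It is TRUE with probability $f_\tau/2$, where
$$f_\tau=1+\xi\alpha_\tau+\tfrac12\xi^2(\alpha_\tau^2-\beta_\tau).$$
This is a probability, because $G\xi\le1/16$. All evidence variables are observed to be TRUE. Call the network $\mathcal B_\phi$, and let
$$q=2^{-|\mathbf M|-L}\,(1-\gamma\xi^2/4).$$

**Theorem 8** *The network $\mathcal B_\phi$ is binary, has $l$ intermediate variables, and has treewidth at most $b+l+3$. An explanation satisfies $\Pr(\mathbf m,\mathbf e)>q$ if and only if it is legal and unanimous. The size of the instance and the time needed to construct it are at most $2^t\cdot2^{O(b+l)}\cdot(|\phi|+t)^{O(1)}$.*

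**Proof.** Add $\mathbf I$ to every bag of Lemma 6, which gives bags of size at most $b+l+4$. For each evidence variable, attach a bag consisting of that variable and its parents. Since $p\ge2$, scopes have at most $p+2=b+3$ variables, so these bags also have size at most $b+l+4$.

Illegal explanations have probability zero. For a legal explanation,
$$\Pr(\mathbf m,\mathbf e)=2^{-|\mathbf M|-L}\cdot\operatorname{avg}_{\mathbf i}\prod_\tau f_\tau.$$
Expanding the product in powers of $\xi$ gives
$$\prod_\tau f_\tau=1+\xi\sum_\tau\alpha_\tau+\frac{\xi^2}2\Big[\Big(\sum_\tau\alpha_\tau\Big)^2-Y\Big]+\text{terms of degree at least 3}.$$
The coefficient of $\xi^j$ in one factor has absolute value at most $G^j$. In the product it therefore has absolute value at most $\binom{L+j-1}{j}G^j\le(GL)^j$. The terms of degree at least 3 thus contribute at most $2(GL\xi)^3=\gamma\xi^2/8$ in absolute value.

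The sum $\sum_\tau\alpha_\tau=\sum_k\chi_k(\mathbf i)X_k$ has mean zero and mean square $\|X\|^2$. Consequently
$$\Big|\operatorname{avg}_{\mathbf i}\prod_\tau f_\tau-\Big(1-\frac{\xi^2}2\,(Y-\|X\|^2)\Big)\Big|\le\frac{\gamma\xi^2}8.$$
By Lemma 5, the average is at least $1-\gamma\xi^2/8$ for unanimous digits, and at most $1-3\gamma\xi^2/8$ otherwise. The threshold $q$ separates these cases.

Finally, the forest has $Cr2^{t-1}$ nodes, and each node or edge gives rise to $2^{O(b+l)}$ table entries. The numbers $\eta_j,G,L,\xi$, and hence all entries, have length polynomial in $t,b,l$ and $\log C$. The threshold needs $O(|\mathbf M|+L)$ further bits. This gives the bounds on size and time. $\square$

**Result 9** *Assume SETH. For every fixed $l\ge1$, $w\ge l+5$ and $\epsilon>0$, neither PARTIAL MAP-D nor PARTIAL MAP can be solved in time*
$$O\big(|x|^{(2^l-1)(w-l-3)-\epsilon}\big)$$
*on binary networks with $l$ intermediate variables and treewidth at most $w$.*

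**Proof.** We may assume $\epsilon\le1$. Let $b=w-l-3\ge2$. Given a formula of fixed clause width on $\nu$ variables, put $t=\lceil\nu/(rb)\rceil$ and pad it with unused variables. Theorem 8 produces an instance in time, and of size, $2^t\nu^{O(1)}$. It is a yes-instance exactly when $\phi$ is satisfiable. In that case every optimal explanation spells out a satisfying assignment, which we can check.

Either algorithm would thus decide $\phi$ in time
$$2^{t(rb-\epsilon)}\nu^{O(1)}=2^{(1-\epsilon/(rb))\nu}\,\nu^{O(1)}.$$
The saving in the exponent does not depend on the clause width, which contradicts SETH. $\square$

Intuitively, every doubling of the network makes room for $b$ further Boolean variables in each of the $2^l-1$ sums $X_k$.

**Result 10** *PARTIAL MAP-D is W[1]-hard for $\{\mathrm{tw}\}$, even on binary networks with exactly one intermediate variable. Under ETH, it cannot be solved on these networks in time $f(\mathrm{tw})\cdot|x|^{o(\mathrm{tw})}$ for any computable $f$.*

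**Proof.** Consider a CLIQUE instance with $z\ge2$ vertices and parameter $\kappa\ge2$. Name the vertices by strings of $t=\lceil\log z\rceil$ bits, and use $\kappa t$ Boolean variables to describe $\kappa$ strings. For every two positions, and every pair of strings that does not name two distinct adjacent vertices, add a clause forbidding that pair in those positions. There are at most $\kappa^24^t$ clauses, and the formula is satisfiable exactly when the graph has a clique of size $\kappa$.

Apply Theorem 8 with $l=1$ and $b=\kappa$. This takes time $2^{O(\kappa)}z^{O(1)}$ and gives treewidth at most $\kappa+4$. Both claims follow from the facts about CLIQUE in Section 2.2. $\square$

## 6 Conclusion

Bounding both the treewidth and the number of intermediate variables makes PARTIAL MAP polynomial, for variables of bounded cardinality. Unlike the other two pairs of parameters in [1], this pair does not give fixed-parameter tractability unless $\mathsf{FPT}=\mathsf{W}[1]$. For binary networks with $w\ge l+5$, and under SETH, the optimal exponent lies between $(2^l-1)(w-l-3)$ and $(2^l-1)(w+4)+O(1)$.

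For the computational modeler, this means that low treewidth and almost complete evidence do not suffice for efficient exact explanation. Our lower bounds concern exact solutions only. The hard instances have best explanations of very low probability, with very close competitors. They are therefore consistent with the tractability results for high probability [1], and with the approximation scheme of De Campos for bounded treewidth and cardinality [3]. It remains open what the exponent is when $w$ is small compared with $l$, where Result 9 does not apply.
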